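# TWO-SIDED DIMENSION-FREE BOUNDS ON THE GAP OF THE GIBBS SAMPLER FOR ADDITIVE PERTURBATIONS OF GAUSSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amit (1996) showed that the random sweep Gibbs sampler for a Gaussian in $n$ coordinates has gap $\lambda/n$, where $\lambda$ is the smallest eigenvalue of the normalized inverse covariance. We extend this formula to perturbations $\sum_i g_i(x_i)$ of the exponent, with $n$ blocks of any size. If each $g_i$ is measurable with oscillation at most $\varepsilon\le\lambda/10$, then $n$ times the gap is given, to within $80\varepsilon^2/\lambda$, by the Gaussian formula evaluated at the mean conditional covariances of the perturbed law. The order of this error is optimal. For $C^2$ perturbations satisfying an integrability condition, with Hessians bounded below by a constant greater than $-\lambda$, the gap lies between two Gaussian gaps built from averages of the Hessians. For two blocks and convex $g_1,g_2$, the product of the $k$ largest eigenvalues of the alternating sampler is at most its Gaussian value, for every $k$.

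*Key words and phrases.* Second eigenvalue, Gibbs sampler, Bochner identity, maximal correlation.

## 1. Introduction

The Gibbs sampler is a standard way to simulate high dimensional posterior distributions. Its rate of convergence in $L_2$ is governed by the gap between the eigenvalue 1 of its Markov operator and the rest of the spectrum. For Gaussian targets this rate can be computed; see Goodman and Sokal (1989) and Amit (1991, 1996). We ask how accurately it can be determined for a perturbed Gaussian when the dimension is large.

Write $x=(x_1,\dots,x_n)$ with $x_i\in R^{d_i}$ and $n\ge2$, and let $x_{(i)}$ denote the blocks other than $x_i$. Let $\phi$ be the centered Gaussian law with inverse covariance $Q$. After a linear change of variables in each block, the diagonal blocks of $Q$ are identity matrices. Put $J=I-Q$ and let $\lambda\in(0,1]$ be the smallest eigenvalue of $Q$. The target is

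$$\pi(dx)=Z^{-1}e^{-U(x)}dx,\qquad U(x)=\tfrac12x^tQx+\sum_{i=1}^n g_i(x_i). \tag{1}$$

Such posteriors arise when a Gaussian field is observed through separate nonlinear measurements at each site. An example is the deformable template model of Amit, Grenander and Piccioni (1991), where the $g_i$ are bounded.

The conditional expectation $P_if=E(f\mid x_{(i)})$ is an orthogonal projection in $L_2(\pi)$, and the random sweep has operator $L=n^{-1}\sum_iP_i$. We study

$$h=n\,\mathrm{GAP}(L)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \mathcal E(f)=\sum_i\|f-P_if\|^2 .$$

Expectations and norms of functions refer to $\pi$ unless another measure is indicated.

Theorem 1 of Amit (1996) states, for scalar blocks, that $h=\lambda$ when $g=0$. His comparison lemma gives $h\ge e^{-n\varepsilon}\lambda$ when each $g_i$ has oscillation $\sup g_i-\inf g_i\le\varepsilon$. He also computed the derivative of the second eigenvalue at $\chi=0$ for the perturbation $\chi g$, without an estimate of the remainder.

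Several lower bounds have since been obtained. The closest to our setting is that of Ascolani, Lavenant and Zanella (2024). Their theorem, which also controls relative entropy, gives

$$h\ge\frac{\lambda-\beta}{1-\beta}\qquad\text{if }\nabla^2g_i\ge-\beta I,\quad 0\le\beta<\lambda . \tag{2}$$

Local-to-global criteria bound $h$ using a nonnegative matrix of worst-case conditional maximal correlations; see Leake and Li (2026) and the references there. Conditions on the width of the spectrum of $J$ are used by Bauerschmidt and Bodineau (2019) and Eldan, Koehler and Zeitouni (2022) for spin systems. Goyal, Deligiannidis and Kantas (2025) use isoperimetry. These lower bounds do not in general identify the effect of the perturbation. For $g_i=\chi x_i^4$, for example, (2) equals $\lambda$ for every $\chi\ge0$.

Our main results determine $h$ from both sides, with an error that is quadratic in the size of a single $g_i$ and independent of the number and sizes of the blocks. For a positive definite block diagonal matrix $M$, set

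$$\theta(M)=\max_{v\ne0}\frac{v^tJv}{v^tMv}.$$

Amit's formula for the Gaussian with inverse covariance $M-J$ reads $h=1-\theta(M)$.

Theorem 1 treats $C^2$ perturbations satisfying the hypothesis of (2) and an integrability condition. It places $h$ between $1-\theta(M)$ and $1-\theta(F)$. Here $F-J$ is the mean Hessian of $U$, and $M$ is a truncated version of $F$. The lower bound is always at least (2).

Theorem 2 needs neither smoothness nor convexity. If each $g_i$ has oscillation at most $\varepsilon\le\lambda/10$, then

$$\big|h-\big(1-\theta(S^{-1})\big)\big|\le80\,\varepsilon^2/\lambda,\qquad S_i=E\operatorname{Cov}(x_i\mid x_{(i)}).$$

An example shows that the order $\varepsilon^2/\lambda$ cannot be improved, and that $h/\lambda$ can be exponentially small in $\varepsilon/\lambda$ when this ratio is large. Both theorems reduce to $h=\lambda$ at $g=0$, and their first order terms give Amit's derivative formulas.

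Section 3 concerns the two-block sampler. Amit deduced from his derivative formula that a small convex perturbation lowers the second eigenvalue. We compare the whole spectrum with the Gaussian one, through products of eigenvalues, for convex perturbations of any size in both blocks.

The proofs draw on several known ideas. Splitting Bochner's identity into single-site and interaction terms goes back, for diffusions, to Helffer (1998) and Ledoux (2001). Kook and Vempala (2026) bound the gap of coordinate hit-and-run by a duality argument of the kind used in Lemma 1. Veysseire (2010) replaced minimal curvature by an averaged curvature for the Laplacian. The use of a contraction to compare eigenvalues is due to Milman (2018).

## 2. The gap under the random sweep

Since $J$ has trace zero, $\theta\ge0$. Also $\theta$ is nonincreasing in $M$, $\theta(tM)=\theta(M)/t$ and $\theta(I)=1-\lambda$. If $M,M'\ge mI$, then $M'\le(1+\|M-M'\|/m)M$, and the same holds with the roles exchanged. Hence

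$$|\theta(M)-\theta(M')|\le(1-\lambda)\,m^{-2}\,\|M-M'\|. \tag{3}$$

Constant matrices carry the operator norm. The squared $L_2$ norm of a vector or matrix valued function is summed over its entries, and so are $\operatorname{Var}$ and $\mathcal E$.

*A comparison lemma.* Suppose that $U$ is $C^2$. Put $A_i=-\Delta_i+\nabla_iU\cdot\nabla_i$ and $A=\sum_iA_i$. For $u\in C_c^\infty$ write $Y_i=\nabla_iu$. Integration by parts gives $P_iA_iu=0$ and $E(wA_iu)=E(\nabla_iw\cdot Y_i)$ for $w\in C^1$. Since $\nabla_iA_ju=A_jY_i+(\nabla_i\nabla_jU)Y_j$, we have for all $i,j$

$$E(A_iu\,A_ju)=\|\nabla_jY_i\|^2+E\,Y_i^t(\nabla_i\nabla_jU)Y_j. \tag{4}$$

Define

$$B_i(u)=\|A_iu\|^2+\sum_{j\ne i}\|\nabla_jY_i\|^2 .$$

The mixed derivatives in $B_i$ will allow us to replace worst-case quantities by averages.

**LEMMA 1.** *Let $U$ be $C^2$ and let $M$ be block diagonal and positive definite. If $B_i(u)\ge E\,Y_i^tM_iY_i$ for all $i$ and all $u\in C_c^\infty$, then $h\ge1-\theta(M)$.*

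PROOF. We may assume $\theta=\theta(M)<1$. Summing (4), with $Y=\nabla u$, gives

$$\|Au\|^2=\sum_iB_i(u)-E\,Y^tJY\ge(1-\theta)\sum_iB_i(u)\ge(1-\theta)\sum_i\|A_iu\|^2 .$$

For $f\in L_2(\pi)$ it follows that

$$E(fAu)=\sum_iE\big((f-P_if)A_iu\big)\le\mathcal E(f)^{1/2}(1-\theta)^{-1/2}\|Au\|.$$

By Lemma A1 the functions $Au$ are dense among functions of mean zero. Therefore $(1-\theta)\operatorname{Var}f\le\mathcal E(f)$. □

*Smooth perturbations.* Write $G_i=\nabla^2g_i(x_i)$.

**THEOREM 1.** *Let each $g_i$ be $C^2$, with $|\nabla g_i|^2$ and the entries of $G_i$ integrable under $\pi$. Suppose that $R_i=G_i+\beta I\ge0$ for all $i$, where $0\le\beta<\lambda$. Put $\ell=\lambda-\beta$ and*

$$F_i=I+EG_i,\qquad M_i=(1-\beta)I+E\big[\ell R_i(\ell I+2R_i)^{-1}\big].$$

*Then*

$$1-\theta(M)\le n\,\mathrm{GAP}(L)\le1-\theta(F). \tag{5}$$

*If $\beta\le\lambda/2$ and the $R_i$ are square integrable, the two bounds differ by at most $(4/\lambda)\max_i\|ER_i^2\|$.*

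PROOF. Fix $i$ and $u$, and abbreviate $Y=Y_i$ and $R=R_i$. By (4),

$$B_i(u)=\|\nabla Y\|^2+E\,Y^tRY+(1-\beta)\|Y\|^2 .$$

Since $\nabla^2U\ge\ell I$, the inequality of Brascamp and Lieb (1976) gives $\|\nabla Y\|^2\ge\ell\operatorname{Var}Y$. Let $x'$ be an independent copy of $x$. Then

$$\begin{aligned}
\|\nabla Y\|^2+E\,Y^tRY&\ge E\Big[\tfrac\ell2|Y(x)-Y(x')|^2+Y(x)^tR(x)Y(x)\Big]\\
&\ge E\Big[Y(x')^t\,\ell R(x)\big(\ell I+2R(x)\big)^{-1}Y(x')\Big].
\end{aligned}$$

The last step minimizes the integrand over the value of $Y(x)$. By independence, $B_i(u)\ge E\,Y^tM_iY$, and Lemma 1 gives the lower bound.

For the upper bound, fix a vector $v$ and take

$$f(x)=\sum_iv_i\cdot\big(x_i+\nabla g_i(x_i)\big)\in L_2(\pi).$$

The integrability assumptions justify the integrations by parts $P_i\nabla_iU=0$ and $E(\nabla U\nabla U^t)=E\nabla^2U=F-J$. The function $f-v_i\cdot\nabla_iU$ does not depend on $x_i$, so $f-P_if=v_i\cdot\nabla_iU$. With $H=\sum_i(I-P_i)$ we obtain

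$$\mathcal E(f)=v^tFv,\qquad\|Hf\|^2=\|v\cdot\nabla U\|^2=v^t(F-J)v .$$

The spectral theorem gives $H^2\ge hH$. Thus $h\le1-v^tJv/v^tFv$ for every $v\neq0$, which proves (5).

Finally,

$$0\le F_i-M_i=2E\big[R_i^2(\ell I+2R_i)^{-1}\big]\le(2/\ell)\,ER_i^2 .$$

If $\beta\le\lambda/2$, apply (3) with $m=1-\lambda/2$, noting that $m^2\ge1-\lambda$ and $\ell\ge\lambda/2$. □

Since $M\ge(1-\beta)I$, the lower bound in (5) implies (2). For convex perturbations it is strictly better than (2) whenever (2) is not already an equality, as the next proof shows.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let $\beta=0$ and $\lambda<1$. Then $h>\lambda$, unless $Q$ has an eigenvector $v$ for $\lambda$ with $G_iv_i\equiv0$ for all $i$. In that case $h=\lambda$.*

PROOF. Suppose $\theta(M)=1-\lambda>0$. A maximizing $v$ then satisfies $Jv=(1-\lambda)v$ and $v^t(M-I)v=0$. By continuity the second equation forces $G_iv_i\equiv0$. Conversely, such an eigenvector gives $\theta(F)\ge1-\lambda$. □

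*Bounded perturbations.* Let $\gamma$ be the standard Gaussian law on $R^d$, and let $\nu=r\gamma$ be a probability measure with $\sup r\le e^\varepsilon\inf r$. Then $e^{-\varepsilon}\le r\le e^\varepsilon$. Let $\Sigma$ be the covariance matrix of $\nu$, and let $\operatorname{dist}_\nu(w)$ be the $L_2(\nu)$ distance from $w$ to the affine functions. Then

$$e^{-\varepsilon}I\le\Sigma\le e^\varepsilon I,\qquad\operatorname{Var}_\nu w\le e^\varepsilon E_\nu|\nabla w|^2,\qquad\operatorname{dist}_\nu(w)^2\le\tfrac12e^\varepsilon E_\nu|\nabla w|^2. \tag{6}$$

For $\nu=\gamma$ these follow from the Hermite expansion. They pass to $\nu$ on writing variances and squared distances as infima, as in Holley and Stroock (1987).

The next lemma is a one-block estimate with an error quadratic in $\varepsilon$. Its constants involve neither $d$ nor any derivative of $r$.

**LEMMA 2.** *Let $\nu$ be as above, with $r$ smooth and $\varepsilon\le1/10$. Put $A_\nu=-\Delta+(x-\nabla\log r)\cdot\nabla$. For $u\in C_c^\infty$ and $Y=\nabla u$,*

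$$E_\nu(A_\nu u)^2\ge E_\nu Y^t\Sigma^{-1}Y+\tfrac13\operatorname{Var}_\nu Y-57\varepsilon^2E_\nu|Y|^2 .$$

PROOF. Norms in this proof refer to $\nu$. Put $m=E_\nu Y$, $V^2=\operatorname{Var}_\nu Y$ and $a=\Sigma^{-1}m$. Since $E_\nu A_\nu u=0$ and $E_\nu(xA_\nu u)=m$, we can write

$$A_\nu u=a\cdot(x-E_\nu x)+q,\qquad E_\nu(A_\nu u)^2=m^t\Sigma^{-1}m+\|q\|^2, \tag{7}$$

with $q$ orthogonal to the affine functions. Let $w$ be $u-m\cdot x$, centered under $\nu$. Then $\nabla w=Y-m$ and

$$V^2=E_\nu(wA_\nu u)=E_\nu(qw)+a\cdot E_\nu(xw).$$

By (6), $E_\nu(qw)\le(e^\varepsilon/2)^{1/2}\|q\|V$. For the second term, $E_\nu\nabla w=0$ and $E_\gamma(xw-\nabla w)=0$ give

$$E_\nu(xw)=E_\nu\big[(1-1/r)(xw-\nabla w)\big].$$

For a unit vector $b$ we have $\|b\cdot x\|\le e^{\varepsilon/2}$, and $\|w\|\le e^{\varepsilon/2}V$ by (6). Hence

$$|E_\nu(xw)|\le(e^\varepsilon-1)(e^\varepsilon+1)V.$$

Now $|a|\le e^\varepsilon|m|$ and $e^\varepsilon(e^{2\varepsilon}-1)\le2.5\varepsilon$, so

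$$V\le(e^\varepsilon/2)^{1/2}\|q\|+2.5\,\varepsilon|m|.$$

Since $e^\varepsilon/2+1/9\le2/3$, the Cauchy–Schwarz inequality yields

$$V^2\le\tfrac23\big(\|q\|^2+57\varepsilon^2|m|^2\big).$$

Insert this in (7). The lemma follows from $m^t\Sigma^{-1}m\ge E_\nu Y^t\Sigma^{-1}Y-e^\varepsilon V^2$ and $3/2-e^\varepsilon\ge1/3$. □

Let $\Sigma_i=\operatorname{Cov}(x_i\mid x_{(i)})$, and let $S$ be block diagonal with blocks $S_i=E\Sigma_i$.

**THEOREM 2.** *Let each $g_i$ be measurable with oscillation at most $\varepsilon$. Then*

$$n\,\mathrm{GAP}(L)\ge1-e^\varepsilon(1-\lambda). \tag{8}$$

*If $\varepsilon\le\lambda/10$, then*

$$-\frac{80\,\varepsilon^2}{\lambda}\le n\,\mathrm{GAP}(L)-\big(1-\theta(S^{-1})\big)\le\frac{3\,\varepsilon^2}{\lambda}. \tag{9}$$

PROOF. For the lower bounds we may assume that the $g_i$ are smooth. Indeed, their mollifications have no larger oscillation and converge boundedly almost everywhere. By dominated convergence $S$ converges, and so do $\mathcal E(f)$ and $\operatorname{Var}f$ for bounded $f$. Bounded functions are dense in $L_2(\pi)$.

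Up to translation, each conditional law of $x_i$ is a measure $\nu$ as in (6). Thus

$$\|Y_i\|^2=E\big((u-P_iu)A_iu\big)\le e^{\varepsilon/2}\|Y_i\|\,\|A_iu\|.$$

Lemma 1 with $M=e^{-\varepsilon}I$ now gives (8).

From here on let $\varepsilon\le\lambda/10$, and put $\delta=e^\varepsilon-1\le1.052\varepsilon$. By (8) and (6),

$$h\ge0.89\lambda,\qquad\theta(S^{-1})\le e^\varepsilon(1-\lambda)\le1-0.89\lambda. \tag{10}$$

*Lower bound in (9).* Fix $i$ and write $Y=Y_i$. Apply Lemma 2 conditionally on $x_{(i)}$. For $j\ne i$, (6) gives $\|\nabla_jY\|^2\ge\frac13\|Y-P_jY\|^2$. Therefore

$$B_i(u)\ge E\,Y^t\Sigma_i^{-1}Y+\tfrac13\mathcal E(Y)-57\varepsilon^2\|Y\|^2 .$$

By (10), $\frac13\mathcal E(Y)\ge0.29\lambda\operatorname{Var}Y$.

The symmetric matrix $D=\Sigma_i^{-1}-E\Sigma_i^{-1}$ has mean zero and operator norm at most $e^\varepsilon-e^{-\varepsilon}\le2.01\varepsilon$. Hence

$$\begin{aligned}
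E\,Y^tDY&=E\,(Y-EY)^tD(Y+EY)\\
&\ge-4.02\,\varepsilon(\operatorname{Var}Y)^{1/2}\|Y\|\\
&\ge-0.29\lambda\operatorname{Var}Y-14(\varepsilon^2/\lambda)\|Y\|^2 .
\end{aligned}$$

Convexity of the matrix inverse gives $E\Sigma_i^{-1}\ge S_i^{-1}$. Since also $I\le e^\varepsilon S_i^{-1}$, we get

$$B_i(u)\ge E\,Y^tS_i^{-1}Y-71(\varepsilon^2/\lambda)\|Y\|^2\ge(1-t)\,E\,Y^tS_i^{-1}Y,\qquad t=80\varepsilon^2/\lambda .$$

Here $t\le0.8\lambda$, so $\theta=\theta(S^{-1})\le1-t$ by (10). Lemma 1 gives

$$h\ge1-\frac{\theta}{1-t}\ge1-\theta-t.$$

*Upper bound in (9).* No smoothness is used here. Choose $v$ with $v^tS^{-1}v=1$ and $v^tJv=\theta$. Then $|v|^2\le e^\varepsilon$. Put

$$\xi=Qx,\qquad\rho_i=\frac{e^{g_i(x_i)}}{Ee^{g_i}},\qquad y=\sum_i\rho_i\,v_i\cdot\xi_i .$$

We have $E\rho_i=1$ and $e^{-\varepsilon}\le\rho_i\le e^{\varepsilon}$, so $|\rho_i-1|\le\delta$.

Multiplication by $\rho_i$ removes $g_i$ from the density. Under $\rho_i\pi$, therefore, $\xi_i$ is standard normal given $x_{(i)}$. Likewise, for $i\ne j$, under the normalization of $\rho_i\rho_j\pi$ the pair $(\xi_i,\xi_j)$ is centered normal given the remaining blocks, with cross covariance $Q_{ij}$. Since $x_i-\xi_i$ depends only on $x_{(i)}$, it follows that $Ey=0$, $E(yx)=v$ and

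$$Ey^2=\sum_iE\rho_i^2(v_i\cdot\xi_i)^2-v^tJv+\sum_{i\ne j}b_{ij}\operatorname{Cov}(\rho_i,\rho_j), \tag{11}$$

where $b_{ij}=v_i^tQ_{ij}v_j$.

In the first sum write $\rho_i^2=2\rho_i-1+(\rho_i-1)^2$. We have $E\rho_i(v_i\cdot\xi_i)^2=|v_i|^2$ and $v_i^tS_iv_i\le E(v_i\cdot\xi_i)^2\le e^\varepsilon|v_i|^2$. Together with $2I-S_i\le S_i^{-1}$, these give

$$E\rho_i^2(v_i\cdot\xi_i)^2\le v_i^tS_i^{-1}v_i+\delta^2e^\varepsilon|v_i|^2 .$$

For the last sum in (11), note that for real $t_i$

$$\operatorname{Var}\Big(\sum_it_i\rho_i\Big)\le h^{-1}\sum_it_i^2\|\rho_i-P_i\rho_i\|^2\le\frac{\delta^2}{h}\sum_it_i^2 .$$

The matrix $(b_{ij})$ is positive semidefinite with trace $|v|^2$. After adding the nonnegative diagonal terms, that sum is therefore at most $\delta^2|v|^2/h$. Using (10),

$$Ey^2\le1-\theta+\delta^2e^\varepsilon\Big(e^\varepsilon+\frac1{0.89\lambda}\Big)\le1-\theta+\frac{3\varepsilon^2}{\lambda}.$$

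Finally take $f=(S^{-1}v)\cdot x$. Then $\mathcal E(f)=1$ and $\operatorname{Cov}(f,y)=1$, so $h\le1/\operatorname{Var}f\le Ey^2$. □

REMARK. Suppose $\pi$ is further multiplied by an arbitrary function with values in $[c,C]$, where $c>0$. Lemma 2 of Amit (1996) and (8) bound the new gap below by $(c/C)(1-e^\varepsilon(1-\lambda))/n$. His Corollary A is the case $\varepsilon=0$.

*Sharpness.* A normal hierarchical model shows that the error term and the range of $\varepsilon$ in (9) have the right order.

**PROPOSITION 1.** *There are absolute constants $c,c'>0$ with the following property. For each $t>0$ there is a sequence of targets (1), with scalar blocks and $\varepsilon/\lambda\to4t$, along which*

$$\limsup\,h/\lambda\le c'e^{-ct}.$$

*If $t\le1$, then also $1-\theta(S^{-1})-h\ge c\,\varepsilon^2/\lambda$ for all but finitely many terms.*

PROOF. Under $\phi$, let $m$ be standard normal and let $x_1,\dots,x_N$ be independent $N(m,1)$ given $m$. The last coordinate is $x_{N+1}=(N+1)^{1/2}m$. Then $Q$ has unit diagonal and

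$$\lambda=1-\big(N/(N+1)\big)^{1/2}\sim1/(2N).$$

Take $g_k=(t/N)\cos x_k$ for $k\le N$ and $g_{N+1}=0$, so that $\varepsilon=2t/N$.

Under $\pi$, the density of $m$ is proportional to $\exp(-m^2/2-\Psi_N(m))$, where

$$\Psi_N(m)=-N\log\int e^{-(t/N)\cos(m+z)}\gamma(dz)\longrightarrow\tau\cos m,\qquad\tau=te^{-1/2}.$$

The convergence is uniform, together with two derivatives. Let $\mu\propto e^{-W}$ be the limit law, where $W=m^2/2+\tau\cos m$.

Let $f$ be $m$ truncated to $[-1,1]$. The conditional law of $m$ is normal with variance $1/(N+1)$, so $\mathcal E(f)\le\pi(|m|<1)/(N+1)$. By symmetry, $\operatorname{Var}f\ge\pi(|m|\ge1)$. Since $\cos m\le0$ on $[2,4]$,

$$\limsup\frac h\lambda\le\frac{2\mu(|m|<1)}{\mu(2\le m\le4)}\le c'e^{-\tau\cos1}.$$

For the second assertion, note that given $m$ the $x_k$, $k\le N$, are independent with mean $m-\Psi_N'/N$ and variance $1-\Psi_N''/N$. Put $s=1-E\Psi_N''/N$. Then $\theta(S^{-1})=(Ns/(N+1))^{1/2}$, so

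$$2N\big(1-\theta(S^{-1})\big)\to E_\mu W''.$$

The function $f=m+N^{-1}\sum_{k\le N}x_k$ has $\mathcal E(f)=1/(N+1)+s/N$ and $\operatorname{Var}f\to4\operatorname{Var}_\mu m$. Hence $\limsup2Nh\le1/\operatorname{Var}_\mu m$.

Integration by parts gives $E_\mu W'=0$, $E_\mu(mW')=1$ and $E_\mu W''=E_\mu(W')^2$. Therefore

$$E_\mu W''-\frac1{\operatorname{Var}_\mu m}=\operatorname{dist}_\mu(W')^2=\tau^2\operatorname{dist}_\mu(\sin)^2\ge\tau^2e^{-2\tau}\operatorname{dist}_\gamma(\sin)^2 .$$

Since $\varepsilon^2/\lambda\sim8t^2/N$, the assertion follows. □

*Small perturbations.* The averages in Theorems 1 and 2 are taken under $\pi$. We now give two consequences involving only Gaussian integrals. With $\xi=Qx$, let $K$ be block diagonal with blocks

$$K_i=E_\phi\big[g_i(x_i)(\xi_i\xi_i^t-I)\big].$$

If $g_i$ is $C^2$ with a Hessian of polynomial growth, integration by parts gives $K_i=E_\phi G_i$.

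**COROLLARY 2.** *Suppose either that all $g_i$ are bounded and measurable, or that all are $C^2$ with Hessians bounded below and of polynomial growth. Let $h(\chi)$ correspond to the perturbation $\chi g$. Then its right derivative at $0$ is*

$$h'(0)=(1-\lambda)\min\{v^tKv:\ Qv=\lambda v,\ |v|=1\}. \tag{12}$$

PROOF. In the first case, expanding the conditional densities gives $S^{-1}=I+\chi K+o(\chi)$. In the second case, the densities have a common Gaussian majorant for small $\chi$. Thus $F=I+\chi K+o(\chi)$, and $ER_i^2=O(\chi^2)$ with $\beta=O(\chi)$.

Theorem 2 or Theorem 1, with (3), gives $h(\chi)=1-\theta(I+\chi K)+o(\chi)$. Now $\theta(I+\chi K)$ is the largest eigenvalue of $J-\frac\chi2(KJ+JK)+O(\chi^2)$. First order perturbation theory for symmetric matrices yields (12). □

This extends formula (11) of Amit (1996) to unequal marginals, multiple eigenvalues and discontinuous perturbations. For even perturbations, the Gaussian averages can be used with an error that is uniform in $n$.

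**COROLLARY 3.** *Let the blocks be scalar, and let each $g_i$ be even and $C^2$ with $|g_i''|\le\beta\le\lambda/2$. Then, with an absolute constant $c$,*

$$\big|h-\big(1-\theta(I+K)\big)\big|\le c\,\beta^2/\lambda .$$

PROOF. Put $s=\beta/\lambda\le1/2$. Then $(1-s)Q\le\nabla^2U\le(1+s)Q$. Marginalization preserves both log-concavity and log-convexity relative to a Gaussian [Brascamp and Lieb (1976), Theorem 4.3]. Write the even marginal density of $x_i$ as a multiple of $e^{-W}$ with $W(0)=0$, and put $\sigma^2=(Q^{-1})_{ii}$. It follows that

$$|W(z)-z^2/(2\sigma^2)|\le s\,z^2/(2\sigma^2).$$

This marginal is therefore within $O(s)$ of $N(0,\sigma^2)$ in total variation, so $\|F-I-K\|=O(\beta s)$. Apply Theorem 1 and (3). □

## 3. The two-block sampler

Let $n=2$ and $Q_{12}=C$, so that $\lambda=1-\|C\|$. Updating the blocks alternately gives the positive semidefinite operator

$$\Lambda f=E\big(E(f\mid x_2)\mid x_1\big)$$

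on square integrable functions of $x_1$. Denote its max–min values by $1=\Gamma_1\ge\Gamma_2\ge\cdots$. When $\Lambda$ is compact these are its eigenvalues.

*The second eigenvalue.* The number $\Gamma_2^{1/2}$ is the maximal correlation of $x_1$ and $x_2$. On functions of mean zero, $\|P_1+P_2\|=1+\Gamma_2^{1/2}$. Hence $\Gamma_2=(1-h)^2$. Under the assumptions of Theorem 1,

$$\|F_1^{-1/2}CF_2^{-1/2}\|\le\Gamma_2^{1/2}\le\|M_1^{-1/2}CM_2^{-1/2}\|.$$

For oscillations at most $\varepsilon\le\lambda/10$, Theorem 2 gives

$$\big|\,\Gamma_2^{1/2}-\|S_1^{1/2}CS_2^{1/2}\|\,\big|\le80\varepsilon^2/\lambda .$$

Under the assumptions of Corollary 2, the right derivative is

$$\Gamma_2'(0)=-\min_v\big(\|C\|^2\,v^tK_1v+v^tCK_2C^tv\big),$$

where $v$ ranges over the unit eigenvectors of $CC^t$ for its largest eigenvalue. To see this for $C\ne0$, note that the eigenvectors in (12) are $2^{-1/2}(v,-C^tv/\|C\|)$.

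This is the formula of Theorem 2 of Amit (1996), without its simplicity assumption or its smallness condition on $C$. Our hypotheses on $g$ differ from his. We allow bounded discontinuous functions, but we require a lower bound on the Hessian of an unbounded one.

*The whole spectrum.* Let $\sigma_1,\dots,\sigma_d$ be the singular values of $C$, which are the canonical correlations under $\phi$. For $g=0$, the Hermite expansion shows that the eigenvalues $\Gamma_1^0\ge\Gamma_2^0\ge\cdots$ are obtained by ordering the products $\prod_i\sigma_i^{2\alpha_i}$, $\alpha\in Z_+^d$.

When one block is unperturbed, $\Lambda$ is built from conditional expectations along the heat flow. These were studied by Klartag and Putterman (2023), and recently in connection with polynomial approximation (arXiv:2612.44755). To perturb both blocks we run two flows in opposite directions and follow a Gram determinant.

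We use the contraction theorem of Caffarelli (2000); see also Kim and Milman (2012). It states that if $\gamma$ is any nondegenerate Gaussian law and $\psi\gamma$ is a probability measure with $\psi$ log-concave, then $\psi\gamma$ is the image of $\gamma$ under a 1-Lipschitz map.

**THEOREM 3.** *Let $g_1,g_2$ be lower semicontinuous convex functions with values in $(-\infty,\infty]$, each finite on a nonempty open set. Then for every $k$,*

$$\Gamma_1\Gamma_2\cdots\Gamma_k\le\Gamma_1^0\Gamma_2^0\cdots\Gamma_k^0. \tag{13}$$

*In particular, $\Lambda$ is compact, and for every $p>0$,*

$$\sum_j\Gamma_j^p\le\prod_i(1-\sigma_i^{2p})^{-1}.$$

PROOF. Adding independent Gaussian coordinates, we may assume $d_1=d_2=d$. By Lemma A2 we may also assume that all $\sigma_i>0$, and that the $g_i$ are smooth with bounded derivatives of every positive order.

Put $\Omega=\operatorname{diag}(\log(1/\sigma_i))$. Let $T_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal G=\Delta-\Omega z\cdot\nabla$. In this proof $\gamma$ denotes its invariant law $N(0,\Omega^{-1})$. After linear changes of variables in the blocks, $\phi$ is the joint law of the stationary process at times 0 and 1. The eigenvalues $0=\omega_1\le\omega_2\le\cdots$ of $-\mathcal G$ satisfy $\Gamma_j^0=e^{-2\omega_j}$.

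For $0\le t\le1$ and $f\in C_c^\infty$ define

$$a_t=T_te^{-g_1},\qquad b_t=T_{1-t}e^{-g_2},\qquad\mu_t\propto a_tb_t\gamma,\qquad f_t=\frac{T_t(fa_0)}{a_t}.$$

The normalizing constant of the probability measure $\mu_t$ does not depend on $t$. The measures $\mu_0$ and $\mu_1$ are the marginals of $\pi$, and $f_1=E(f(x_1)\mid x_2)$.

Every spatial derivative of $a_0$ or $fa_0$ is bounded by a multiple of $a_0$. By Mehler's formula, every spatial derivative of $a_t$ or $T_t(fa_0)$ is bounded by a multiple of $a_t$, and similarly for $b_t$. Thus $f_t$ and its spatial derivatives are bounded, while $a_t$ and $b_t$ grow at most exponentially. This justifies the differentiations and integrations by parts below.

For two such functions $f,\tilde f$, direct calculation gives

$$(\partial_t-\mathcal G)(a_tf_t\tilde f_t)=-2a_t\nabla f_t\cdot\nabla\tilde f_t,\qquad\partial_tb_t=-\mathcal Gb_t.$$

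Since $\mathcal G$ is symmetric in $L_2(\gamma)$,

$$\frac d{dt}\int f_t\tilde f_t\,d\mu_t=-2\int\nabla f_t\cdot\nabla\tilde f_t\,d\mu_t. \tag{14}$$

Take $f^1,\dots,f^k\in C_c^\infty$ orthonormal in $L_2(\mu_0)$. Let $\mathcal B(t)$ be the Gram matrix of $f_t^1,\dots,f_t^k$ in $L_2(\mu_t)$. It is nonsingular because $T_t$ is injective. Fix $t$, and let $u_1,\dots,u_k$ be an orthonormal basis of the span of these functions. By (14),

$$\frac d{dt}\log\det\mathcal B(t)=-2\sum_{j=1}^k\int|\nabla u_j|^2d\mu_t .$$

By Prékopa's theorem $a_tb_t$ is log-concave. Hence some 1-Lipschitz map $\Phi$ carries $\gamma$ to $\mu_t$. The functions $u_j\circ\Phi$ are orthonormal in $L_2(\gamma)$, so Ky Fan's minimum principle gives

$$\sum_j\int|\nabla u_j|^2d\mu_t\ge\sum_j\int|\nabla(u_j\circ\Phi)|^2d\gamma\ge\omega_1+\cdots+\omega_k .$$

Integrating over $t$ yields $\det\mathcal B(1)\le\Gamma_1^0\cdots\Gamma_k^0$.

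The entries of $\mathcal B(1)$ are $E(f^i\Lambda f^j)$. By density, the determinant bound holds for all orthonormal $k$-tuples in $L_2(\mu_0)$. Taking orthonormal approximate eigenvectors for $\Gamma_1,\dots,\Gamma_k$ proves (13).

By Weyl (1949), the inequalities (13) imply $\sum_{j\le k}\Gamma_j^p\le\sum_{j\le k}(\Gamma_j^0)^p$ for all $k$ and all $p>0$. Summing the geometric series gives the stated bound. In particular $\Gamma_j\to0$, so $\Lambda$ is compact. □

We do not know whether $\Gamma_j\le\Gamma_j^0$ holds for each $j$ when both blocks are perturbed.

## APPENDIX

**Two approximation lemmas.** The first is standard; compare Cordero-Erausquin, Fradelizi and Maurey (2004).

**LEMMA A1.** *If $U$ is $C^2$, then $\{Au:u\in C_c^\infty\}$ is dense in the mean zero subspace of $L_2(\pi)$.*

PROOF. Let $f\in L_2(\pi)$ be orthogonal to every $Au$. Then $w=fe^{-U}$ satisfies $\Delta w=-\operatorname{div}(w\nabla U)$ in the sense of distributions. Since $w\nabla U$ is locally square integrable, $w$ is locally in $H^1$, and so is $f$. Thus $E(\nabla f\cdot\nabla u)=0$ for compactly supported $u\in H^1$.

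Taking $u=\eta^2f$ with $\eta\in C_c^\infty$ gives

$$E\,\eta^2|\nabla f|^2\le4E\,f^2|\nabla\eta|^2.$$

Let $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$. It follows that $f$ is constant. □

**LEMMA A2.** *For $d_1=d_2$, it suffices to prove (13) when all $\sigma_i>0$ and the convex functions $g_i$ are smooth with bounded derivatives of every positive order.*

PROOF. Use canonical coordinates, in which both marginals of $\phi$ are standard normal. For large $N$, replace each zero canonical correlation by $1/N$. Replace $g_i$ by the Lipschitz convex function

$$\inf_y\{g_i(y)+N|x-y|\},$$

mollified at scale $N^{-2}$. The new functions have the required regularity, converge pointwise to $g_i$, and have a common affine minorant. By dominated convergence the resulting laws $\pi_N$ tend to $\pi$ in total variation. The Gaussian values $\Gamma_j^0$ converge as well.

The number $\Gamma_j^{1/2}$ is the supremum of

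$$\min_{0\ne f\in\mathcal V}\ \max_{0\ne\tilde f\in\mathcal W}\frac{E\,f(x_1)\tilde f(x_2)}{\|f\|\,\|\tilde f\|}$$

over $j$-dimensional spaces $\mathcal V,\mathcal W$ of bounded functions with nonsingular Gram matrices. For fixed $\mathcal V,\mathcal W$ this expression is continuous at $\pi$ in total variation. Hence $\Gamma_j(\pi)\le\liminf_N\Gamma_j(\pi_N)$, and (13) passes to the limit. □
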